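# On the Variance of kNN Regression as an Upper Bound for Its Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias and variance are usually treated as separate sources of error. For the kNN method with non-random features, the variance indeed carries no information about the bias.

We show that with random features the variance controls the whole error. For any feature density in $\mathbb R^n$, any target with values in $[0,1]$, any sample size $N$ and any $k\le N$, the mean squared error $R$ and the averaged variance $V$ satisfy $R^2\le\Lambda_n kV$. The constant $\Lambda_n$ is the best possible. It equals 4 on the line and is within a factor of two of the strict kissing number in every dimension.

We also find, up to factors depending only on $n$, the least variance compatible with an error of at least $r$, for small $r$ and $N\ge32(k+\ln\frac1r)$. It is $r^2/k$ for $n\ge2$ and $r^2(k+\ln\frac1r)/k^2$ for $n=1$.

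**Keywords:** bias-variance decomposition, k-nearest neighbors algorithm, random design, kissing number

## 1. Introduction

The decomposition of the error into noise, bias and variance [7] suggests that a method can fail in two unrelated ways. It may be unstable, or it may be stable and systematically wrong.

The textbook decomposition for the $k$ nearest neighbors (kNN) method [9] agrees with this view. The variance equals $\sigma^2/k$ whatever the regression function is. Without noise it vanishes, while the bias may be large. The studies of random designs in [5; 14] define the variance conditionally on the features, so it keeps this value.

Nedel'ko [13] pointed out that complete averaging over samples gives a different answer. For a linear regression function and uniformly distributed features, he calculated an additional term of the variance, which depends on the regression function and remains when the noise is absent.

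This raises the question of how much the variance reveals about the regression function. Can kNN with random features be stable and wrong at all?

The closest results known to us need assumptions on the distribution. Nakkiran and Bansal [12] observed that the disagreement of two independently trained classifiers is often close to their error, and justified this for 1NN under a regularity condition. In [4; 10], relations of this kind are derived from calibration. The lower bounds in [6] go in another direction: a uniformly small bias forces a large worst-case variance.

In this paper we bound the error of kNN through its variance alone, assuming only a bounded target and the absence of distance ties. The bound contains a square root, which cannot be removed, and we identify the best constant. We then find the order of the least possible variance for each $k$. As in [13], the one-dimensional case turns out to be exceptional.

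## 2. Problem statement

### 2.1. Regression problem

Let $P$ be the joint distribution of the features $x\in\mathbb R^n$ and a real target $y$ with $\mathsf Ey^2<\infty$. Let $\mu$ be the distribution of $x$.

Throughout the paper we assume that there are no distance ties: every Euclidean sphere, including a single point, has $\mu$-measure zero. This holds whenever $\mu$ has a density.

The sample $S_N$ consists of $N$ independent observations from $P$. For $1\le k\le N$, the decision function $f(x)$ is the mean of the targets of the $k$ sample points nearest to $x$.

We write $\mathsf D$ for variance. The averaged decomposition is

$$R=\mathsf E_{S_N,x,y}(y-f(x))^2=\sigma^2+B+V,$$

where

$$\sigma^2=\mathsf E_x\mathsf D_{y|x}y,\qquad B=\mathsf E_x\big(\mathsf E_{y|x}y-\mathsf E_{S_N}f(x)\big)^2,\qquad V=\mathsf E_x\mathsf D_{S_N}f(x).$$

### 2.2. The geometric constant

For a distribution $\nu$ on $\mathbb R^n$ and independent $\xi,\xi'\sim\nu$, put

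$$\pi(\nu)=\mathsf P(|\xi-\xi'|\le|\xi|),\qquad \Lambda_n=\sup_\nu\frac1{\pi(\nu)}.$$

Equivalently, $\Lambda_n$ is the least constant such that, for every finite measure $\nu$ and every point $z$,

$$\nu(\mathbb R^n)^2\le\Lambda_n\iint \mathbf 1\{|x-v|\le|x-z|\}\,\nu(dx)\,\nu(dv).\tag{2.1}$$

Let $L_n$ be the strict kissing number, i.e. the largest number of unit vectors in $\mathbb R^n$ with all pairwise angles greater than $60^\circ$. Its first values are $2,5,12$, and it grows exponentially with $n$.

**Proposition 1.** *We have $\max(4n,L_n)\le\Lambda_n\le2L_n$. In particular, $\Lambda_1=4$ and $8\le\Lambda_2\le10$.*

*Proof.* For the upper bound we use the known passage from extremal graph theory to independent random vectors (see [2; 11]).

Draw $m$ independent points from $\nu$, and join two points $a,b$ if $|a-b|\le\max(|a|,|b|)$. This holds if one of them is zero or if the angle between them is at most $60^\circ$. Hence any $L_n+1$ vertices contain an edge.

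By Turán's theorem, such a graph has at least $\frac{m^2}{2L_n}-\frac m2$ edges. The expected number of edges is at most $m(m-1)\pi(\nu)$. Letting $m\to\infty$, we get $\pi(\nu)\ge1/(2L_n)$.

For the uniform distribution on $L_n$ unit vectors with angles greater than $60^\circ$, we have $\pi(\nu)=1/L_n$.

Finally, let $\nu$ be uniform on the points $\pm3^je_i$, where $e_1,\dots,e_n$ is the standard basis and $1\le j\le m$. Then $|\xi-\xi'|\le|\xi|$ exactly when the two points lie on one half-axis and $|\xi'|\le|\xi|$. So $\pi(\nu)=\frac{m+1}{4nm}\to\frac1{4n}$. □

## 3. Error and variance on balls of fixed measure

### 3.1. Reduction to balls

Let $K(x,\varrho)$ be the closed ball with center $x$ and radius $\varrho$. Put $u(x,z)=\mu(K(x,|x-z|))$. Since there are no ties, $u(x,z)$ is uniform on $[0,1]$ when $z\sim\mu$.

For $0<t\le1$, let $O(x,t)=\{z:u(x,z)\le t\}$. This is a closed ball of measure $t$ centered at $x$, or the whole space if $t=1$. Denote by $d(x,t)$ the variance of the target under $P$ conditioned on $O(x,t)$.

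Draw $(x,y)$ from $P$. Then draw $(x',y')$ and $(x'',y'')$ independently from $P$ conditioned on $O(x,t)$. Define

$$e(t)=\mathsf E(y-y')^2,\qquad d(t)=\tfrac12\mathsf E(y'-y'')^2=\mathsf E_xd(x,t).$$

Thus $e(t)$ compares the center of a ball with a random point of it, while $d(t)$ compares two random points.

Let $T$ be the $(k+1)$-th order statistic of $N$ independent uniform variables, so that $T\sim\mathrm{Beta}(k+1,N-k)$. For $k=N$ put $T=1$.

**Lemma 1.** *We have $R\le\mathsf Ee(T)$ and $kV\ge\mathsf Ed(T)$.*

*Proof.* We use the standard conditioning on the $(k+1)$-th neighbor (cf. [3; 8]). For fixed $x$, the value of $u(x,\cdot)$ at this neighbor is distributed as $T$. Given that it equals $t$, the $k$ nearest observations, taken in random order, are independent draws from $P$ conditioned on $O(x,t)$. For $k=N$ this is true with $t=1$.

The conditional variance of $f(x)$ is therefore $d(x,t)/k$, and the full variance is at least its expectation. This gives the second inequality.

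By convexity, $(y-f(x))^2$ is at most the mean of the squared differences between $y$ and the targets of the $k$ neighbors. This gives the first inequality. □

### 3.2. The center of a ball and its other points

An individual center may differ from all other points of its ball. The next lemma shows that this cannot be typical. If many centers disagree with a common neighbor, then by (2.1) they often fall into one another's balls, where they create variance.

The lemma is related in spirit to Stone's lemma [15] and to the weak type inequality for the centered maximal operator, whose connection with $L_n$ is established in [1].

**Lemma 2.** *Let $\ell$ be a symmetric measurable function of two targets with values in $[0,1]$. Let $A$ and $A^+$ be Borel sets such that $O(x,t)\subset A^+$ for all $x\in A$. Then*

$$\big(\mathsf E[\ell(y,y');\,x\in A]\big)^2\le\frac{\Lambda_n}2\,\mu(A^+)\,\mathsf E\ell(y',y'').\tag{3.1}$$

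*Proof.* Write $w=(x,y)$, and similarly $w'$ and $w''$. For fixed $w'$, define a finite measure by

$$\nu(C)=\int\mathbf 1\{x\in C\cap A,\ x'\in O(x,t)\}\,\ell(y,y')\,P(dw).$$

Let $g(w')$ be its total mass. Then $g(w')=0$ for $x'\notin A^+$, and

$$\int g\,dP=t\,\mathsf E[\ell(y,y');\,x\in A].$$

Apply (2.1) with $z=x'$. In the first copy of $\nu$ keep only the indicator of $x'\in O(x,t)$, and in the second keep only the factor $\ell$. The omitted factors are at most 1, so

$$g(w')^2\le\Lambda_n\iint\mathbf 1\{x'\in O(x,t),\ |x-x''|\le|x-x'|\}\,\ell(y'',y')\,P(dw)\,P(dw'').$$

The conditions in the indicator imply $x''\in O(x,t)$. Integrating over $w'$, we obtain

$$\int g^2dP\le\Lambda_nt^2\,\mathsf E\big[\ell(y',y'');\,|x-x''|\le|x-x'|\big]=\frac{\Lambda_nt^2}2\,\mathsf E\ell(y',y'').$$

The equality uses the symmetry between $w'$ and $w''$ and the absence of ties.

It remains to apply the Cauchy–Schwarz inequality $(\int g\,dP)^2\le\mu(A^+)\int g^2dP$. □

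## 4. Bounds for the error of kNN

### 4.1. Bounded target

The following statement is the main result.

**Proposition 2.** *If $y\in[0,1]$ and there are no distance ties, then for all $1\le k\le N$*

$$(\sigma^2+B+V)^2\le\Lambda_n\,k\,V.\tag{4.1}$$

*The constant is the best possible, even for the bias alone. Namely, if $k\to\infty$ and $k/N\to0$, then*

$$\sup\frac{B^2}{kV}\to\Lambda_n,$$

*where the supremum is taken over distributions with a feature density, a noiseless target $y\in\{0,1\}$ and $V>0$.*

*Proof.* Lemma 2 with $\ell=(y-y')^2$ and $A=A^+=\mathbb R^n$ gives $e(t)^2\le\Lambda_nd(t)$. By Lemma 1,

$$R^2\le\mathsf E\,e(T)^2\le\Lambda_n\mathsf Ed(T)\le\Lambda_nkV.$$

For the examples we need two elementary facts. If random variables $f,g\in[0,1]$ differ with probability at most $\delta$, then

$$\mathsf Ef\le\mathsf Eg+\delta,\qquad \mathsf Df\le\mathsf E(f-\mathsf Eg)^2\le\mathsf Dg+\delta.\tag{4.2}$$

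For a binomial variable $Z$ and $0<\gamma<1$, Chernoff's inequality states that

$$\mathsf P(Z\le(1-\gamma)\mathsf EZ)\le\exp(-\gamma^2\mathsf EZ/2).\tag{4.3}$$

Let $\nu$ have a density and a compact support that does not contain 0. Such distributions are weakly dense among all distributions. Since the event in the definition of $\pi$ is closed, the portmanteau theorem shows that $\pi(\nu)$ can be taken arbitrarily close to $1/\Lambda_n$.

Consider a cluster made of two parts. The *core* is uniform on $K(0,\eta)$, with weight $1-\varepsilon$ and target 0. The *halo* has distribution $\nu$, weight $\varepsilon$ and target 1.

Let $P$ be the equal mixture of $m$ translates of this cluster, separated by distances greater than its diameter. Put $M=N/m$. Let $q$ be the probability that a given core contains fewer than $k$ sample points.

Fix $x$, and suppose that the core of its cluster contains at least $k$ sample points. If $x$ is in the core and $\eta$ is small, then $f(x)=0$.

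If $x$ is in the halo, let $Z(x)$ be the number of sample points of this halo that are closer to $x$ than the center of the core is. Let $\eta\to0$, contracting the core points towards the center. Almost surely, for all small $\eta$, these $Z(x)$ points are the nearest to $x$ and the core points come next. Hence $f(x)=\min(Z(x),k)/k$.

The variable $Z(x)$ is binomial, so

$$\mathsf D\min(Z(x),k)\le\mathsf DZ(x)\le\mathsf EZ(x)\le\varepsilon M.$$

The average of $\mathsf EZ(x)$ over the halo is $\varepsilon M\pi(\nu)$. By (4.2) and bounded convergence,

$$\limsup_{\eta\to0}V\le\frac{\varepsilon^2M\pi(\nu)}{k^2}+q,\qquad \liminf_{\eta\to0}B\ge\varepsilon\Big(1-\frac{\varepsilon M}k-q\Big)_+^2.\tag{4.4}$$

Now fix $\varepsilon<1/4$ and take $m=\lfloor(1-2\varepsilon)N/k\rfloor$. Then $M/k\to1/(1-2\varepsilon)$. The expected number of points in a core is at least $k\frac{1-\varepsilon}{1-2\varepsilon}$, so $kq\to0$ by (4.3). Therefore

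$$\liminf\ \sup\frac{B^2}{kV}\ge\frac{1-2\varepsilon}{\pi(\nu)}\Big(1-\frac\varepsilon{1-2\varepsilon}\Big)^4.$$

Letting $\varepsilon\to0$ and $\pi(\nu)\to1/\Lambda_n$ completes the proof. □

In particular, on the line $R\le2\sqrt{kV}$, and the factor 2 cannot be reduced.

The proof of (4.1) is unchanged for a vector target with values in a set of diameter 1, with squares replaced by squared norms. If class $j$ is encoded by $e_j/\sqrt2$, the squared distance between two codes is the indicator that the classes differ. For $k=1$ we get the following statement.

**Corollary.** *Consider classification with any finite number of classes and no distance ties. Let $p_{\rm err}$ be the error probability of the 1NN classifier. Let $p_{\rm dis}$ be the probability that two 1NN classifiers, built on independent samples of size $N$, disagree at a random point. Then*

$$p_{\rm err}^2\le\tfrac12\Lambda_n\,p_{\rm dis}\le L_n\,p_{\rm dis}.$$

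Indeed, here $R=p_{\rm err}$ and $2V=p_{\rm dis}$. Both probabilities include averaging over the samples.

### 4.2. Unbounded target

**Proposition 3.** *Let $\mathsf E|y|^p\le1$, where $p>2$. Then*

$$R\le C\,(kV)^{\frac{p-2}{2p-2}},\qquad C=\sqrt{\Lambda_n}+2^{p-1}(1+\Lambda_n).$$

*The exponent cannot be increased. Under the condition $\mathsf Ey^2\le1$ alone, $kV$ can be arbitrarily small while $B\ge1/2$.*

*Proof.* Fix $z$, and apply (2.1) to the restriction of $\mu$ to $G=\{x:z\in O(x,t)\}$. We get $\mu(G)^2\le\Lambda_nt\mu(G)$, i.e. $\mu(G)\le\Lambda_nt$. This is a form of Stone's lemma [8; 15], and it implies $\mathsf E|y'|^p\le\Lambda_n$.

For $H>0$ put $\ell=\min(1,(y-y')^2/H^2)$. Then $(y-y')^2\le H^2\ell+H^{2-p}|y-y'|^p$. By Lemma 2,

$$e(t)\le H\sqrt{\Lambda_nd(t)}+2^{p-1}(1+\Lambda_n)H^{2-p}.$$

Apply Lemma 1 and take $H=(kV)^{-1/(2p-2)}$. If $V=0$, let $H\to\infty$.

For every small $\varepsilon$, the proof of Proposition 2 gives an example with $B\ge\varepsilon/2$ and $kV\le2\varepsilon^2$. Multiply its target by $\varepsilon^{-1/p}$. Then $\mathsf E|y|^p=1$, $B\ge\frac12\varepsilon^{1-2/p}$ and $kV\le2\varepsilon^{2-2/p}$. This proves both remaining statements, the last one with $p=2$. □

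### 4.3. Regular features

The examples above rely on sparse points lying next to dense ones. If this is excluded, the bound becomes linear and a second moment is enough.

**Proposition 4.** *Suppose that $\mu(K(x,\varrho/3))\ge\beta\mu(K(x,\varrho))$ for some $\beta>0$, all $\varrho>0$ and all $x$ in the support of $\mu$. Then $R\le8\beta^{-2}kV$.*

For the uniform distribution on a cube, considered in [13], one can take $\beta=3^{-n}$.

*Proof.* By Lemma 1 it suffices to show that $e(t)\le8\beta^{-2}d(t)$. Since $e(1)=2d(1)$, we may assume $t<1$.

Let $\varrho(x)$ be the radius of $O(x,t)$. Inclusion of balls gives $\varrho(v)\ge\varrho(x)-|x-v|$. Hence the ball $K_x=K(x,\varrho(x)/3)$ is contained in $O(v,t)$ for every $v\in K_x$. Also $\mu(K_x)\ge\beta t$.

Given $x$, draw a further independent observation $(\tilde x,\tilde y)$ from $P$ conditioned on $K_x$. Then $\mathsf E(\tilde y-y')^2\le2\beta^{-1}d(t)$. Averaging additionally over $v\in K_x$, we get

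$$\mathsf E(y-\tilde y)^2\le\frac1{(\beta t)^2}\int\mu(dv)\iint_{x,\tilde x\in O(v,t)}(y-\tilde y)^2\,dP\,dP=2\beta^{-2}d(t).$$

Now use $(y-y')^2\le2(y-\tilde y)^2+2(\tilde y-y')^2$ and $\beta\le1$. □

## 5. The least variance at a given error

Proposition 2 is sharp as $k\to\infty$. For small $k$ its example loses a logarithmic factor, because the cores must be heavy enough to be almost never empty. We now show that this loss is unavoidable on the line and only there.

Let $\Phi_n(N,k,r)$ be the infimum of $V$ over all distributions with a feature density in $\mathbb R^n$, $y\in[0,1]$ and $R\ge r$. In this section we assume that

$$0<r\le10^{-4},\qquad \lambda=\ln\frac1r,\qquad N\ge32(k+\lambda).\tag{5.1}$$

The numerical constants below are not optimized.

By (4.3) with $\gamma=1/2$, a binomial variable $Z$ with $\mathsf EZ\ge16(k+\lambda)$ satisfies

$$\mathsf P(Z<k)\le e^{-2(k+\lambda)}\le r^2/k.\tag{5.2}$$

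### 5.1. Single dimension

**Proposition 5.** *Under conditions (5.1),*

$$\frac1{3076}\cdot\frac{r^2(k+\lambda)}{k^2}\le\Phi_1(N,k,r)\le1601\cdot\frac{r^2(k+\lambda)}{k^2}.$$

The lower bound rests on a comparison of balls of two sizes.

**Lemma 3.** *Let $n=1$ and $y\in[0,1]$. For $0<s,t<1$,*

$$e(s)\le\sqrt{96\,\frac st\,d(s)}+6\,\frac ts\,d(t).\tag{5.3}$$

*Proof.* Use the coordinate $v=F(x)$, where $F$ is the distribution function of $\mu$. Then $v$ is uniform on $[0,1]$. Up to null sets, the ball $O(v,t)$ is an interval $[\alpha(v),\alpha(v)+t]$ containing $v$.

The function $\alpha$ is nondecreasing. Otherwise both ends of a ball would move to the left while its center moves to the right.

Divide $[0,1]$ into at most $2/t$ blocks of length at most $t$. In a block $[a,a']$ there is a point $b$ such that $\alpha(v)\le a$ for $a<v<b$ and $\alpha(v)>a$ for $b<v<a'$. In the first case $O(v,t)\supset[a,v]$. In the second case $O(v,t)\supset[v,a']$.

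Cutting every block at its point $b$, we get at most $4/t$ pieces. Let $A$ and $A^+$ consist of the points within distance $2s$ and $3s$, respectively, of an end of a piece. Then $\mu(A^+)\le24s/t$, and $O(v,s)\subset A^+$ for $v\in A$.

In the rest of the proof, $y'$ is drawn from the ball of measure $s$. Lemma 2 with $\Lambda_1=4$ gives

$$\mathsf E[(y-y')^2;\,v\in A]\le\sqrt{96(s/t)\,d(s)}.$$

Points outside $A$ occur only in pieces longer than $4s$. Consider such a piece $[a,b]$ of the first type; the second type is symmetric. Let $I=[a,b-s]$, let $c$ be the mean target on $I$, and put $Q=\mathsf E[(y-c)^2;\,v\in I]$.

For $b-s<v<b$ the ball $O(v,t)$ contains $I$, so $t\,d(v,t)\ge Q$. Hence

$$Q\le\frac ts\int_a^bd(v,t)\,dv.$$

For $v\in[a,b]\setminus A$ we have $O(v,s)\subset I$. Moreover, a given point belongs to $O(v,s)$ only for a set of $v$ of measure at most $2s$. Using $(y-y')^2\le2(y-c)^2+2(y'-c)^2$, we obtain

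$$\mathsf E[(y-y')^2;\,v\in[a,b]\setminus A]\le2Q+4Q.$$

Summation over the pieces gives the second term of (5.3). □

*Proof of Proposition 5.* We have $\mathsf ET=\frac{k+1}{N+1}\le\frac{2k}N$ and $\mathsf ET^{-1}=\frac Nk$. Substitute $s=T$ in (5.3). By Lemma 1 and the Cauchy–Schwarz inequality,

$$R\le k\sqrt{\frac{192V}{Nt}}+6\,\frac Nk\,t\,d(t).\tag{5.4}$$

The function $t\,d(x,t)=\min_c\int_{O(x,t)}(y-c)^2dP$ is nondecreasing in $t$. Therefore

$$kV\ge\mathsf Ed(T)\ge t\,d(t)\,\mathsf E[T^{-1};\,T\ge t]=\frac Nk\,t\,d(t)\,\mathsf P(T'\ge t),$$

where $T'\sim\mathrm{Beta}(k,N-k)$. This variable is the $k$-th order statistic of $N-1$ uniform variables. So $\mathsf P(T'\ge t)\ge(1-t)^{N-1}\ge e^{-2Nt}$ for $t\le1/2$.

Take $t=\lambda/(4N)$. If $R\ge r$, then (5.4) gives

$$r\le k\sqrt{768V/\lambda}+6kVr^{-1/2}.$$

One of the two terms is at least $r/2$. Since $r^{-1/2}\ge\lambda$, in both cases $3072k^2V\ge r^2\lambda$. Proposition 2 gives $4k^2V\ge r^2k$. Adding these inequalities, we get the lower bound.

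For the upper bound, use (4.4) with $\varepsilon=5r$ and $m=\lfloor N/(32(k+\lambda))\rfloor$. Then $32(k+\lambda)\le M\le64(k+\lambda)$, and $q\le r^2/k$ by (5.2). Further,

$$\frac{\varepsilon M}k+q\le320r(1+\lambda)+r^2\le\frac12.$$

Hence $\liminf B\ge5r/4>r$, while $\limsup V\le1600r^2(k+\lambda)/k^2+r^2/k$. □

### 5.2. Multi-dimensional case

**Proposition 6.** *Under conditions (5.1), for $n\ge2$,*

$$\frac1{\Lambda_n}\cdot\frac{r^2}k\le\Phi_n(N,k,r)\le27\cdot\frac{r^2}k.$$

*Proof.* The lower bound is (4.1). For the upper bound we build a distribution in which the neighbors of a point with target 1 mostly have target 0, while points with target 0 almost never have a neighbor with target 1.

Fix an integer $J\ge N^2k/r^2$. In a coordinate plane, take the points

$$a_0=0,\qquad a_j=h^{2j}(1,-j),\qquad b_j=h^{2j+1}(j+1,1),\qquad 1\le j\le J.$$

For large $h$ they have two properties, with all inequalities strict.

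1. The points $a_0,\dots,a_i$ are closer to $a_i$ than any $b_j$ is.
2. The points nearest to $b_i$ are, in order, $b_i,a_i,b_{i-1},a_{i-1},\dots,b_1,a_1,a_0$.

To check this, put $s(z,v)=|z|^2-|z-v|^2=2z\cdot v-|v|^2$. A larger value means that $v$ is closer to $z$, and $s(z,a_0)=0$. For $i,j\ge1$,

$$\begin{aligned}
s(a_i,a_j)&=2h^{2i+2j}(1+ij)-h^{4j}(1+j^2),\\
s(a_i,b_j)&=2h^{2i+2j+1}(j+1-i)-h^{4j+2}((j+1)^2+1),\\
s(b_i,a_j)&=2h^{2i+2j+1}(i+1-j)-h^{4j}(1+j^2),\\
s(b_i,b_j)&=2h^{2i+2j+2}((i+1)(j+1)+1)-h^{4j+2}((j+1)^2+1).
\end{aligned}$$

The first expression is positive for $j\le i$. The second is negative for $j<i$, and also for $j\ge i$ when $h$ is large. This gives property 1, which is trivial for $i=0$.

For large $h$, the last two expressions are negative if $j>i$. If $j\le i$, they are positive and have orders $h^{2i+2j+1}$ and $h^{2i+2j+2}$. This gives property 2.

Give $a_0$ mass $\frac12$, each other $a_j$ mass $\frac{1-\varepsilon}{2J}$, and each $b_j$ mass $\frac\varepsilon{2J}$, where $\varepsilon=5r$. Spread each mass uniformly over a ball in $\mathbb R^n$ so small that both properties persist. The target is 0 near the points $a_j$ and 1 near the points $b_j$. An observation near $a_j$ or $b_j$ is said to have index $j$.

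Call a sample good if at least $k$ observations have index 0 and no two observations share a positive index. By (5.2), the probability of the opposite event is

$$\delta\le\frac{r^2}k+\frac{N^2}J\le\frac{2r^2}k.$$

On a good sample, $f(x)=0$ at every point with target 0, by property 1.

Let $x$ be near $b_i$, and let $Z$ be the number of observations with indices in $\{1,\dots,i\}$. Among them select the $\min(Z,k)$ observations with the highest indices, resolving equal indices by position in the sample. Let $g$ be the sum of their targets divided by $k$. By property 2, $f(x)=g$ on a good sample.

Given the indices, the selected targets are independent Bernoulli variables with mean $\varepsilon$. Hence

$$\mathsf Eg\le\varepsilon,\qquad k^2\,\mathsf Dg\le k\varepsilon+\varepsilon^2\,\mathsf D\min(Z,k).$$

Here $\mathsf D\min(Z,k)\le k$. If $\mathsf EZ\le k$, this follows from $\mathsf DZ\le k$. Otherwise $Z$ stochastically dominates $Z_0\sim\mathrm{Bin}(N,k/N)$, and

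$$\mathsf D\min(Z,k)\le\mathsf E(k-Z)_+^2\le\mathsf E(k-Z_0)^2\le k.$$

Thus $\mathsf Dg\le2\varepsilon/k$. The points with target 1 have total mass $\varepsilon/2$, so (4.2) yields

$$V\le\frac{\varepsilon^2}k+\delta\le\frac{27r^2}k,\qquad B\ge\frac\varepsilon2(1-\varepsilon-\delta)^2\ge r.$$

This is the required distribution. □

Taking $k=1$, we see that for $n\ge2$ the Corollary is also sharp up to a constant factor.

## 6. Discussion

For kNN with random features, the variance bounds the other two components of the decomposition. In a fixed dimension, with a bounded target and no ties, $kV\to0$ implies $R\to0$ uniformly over all distributions. Thus the method cannot have a variance of smaller order than $1/k$ and remain wrong.

Both kinds of averaging are essential. With fixed features and no noise, the variance is zero whatever the bias is. At an individual point, such as a halo point in Section 4.1, the bias can be close to 1 while $k\,\mathsf Df(x)$ is close to 0.

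The quantity $2V$ is the expected squared difference between two independently trained decision functions, so its estimation needs no test labels. The results show what this difference guarantees without calibration. It bounds the error linearly for regular features, and in general through a square root. The worst-case constant grows exponentially with $n$, so the guarantee is mainly of use in low dimensions.

Several questions remain open. We have not computed $\Lambda_n$ for $n\ge2$; in particular, we do not know whether $\Lambda_2=8$. For a fixed $k$, the best constant in (4.1) may be smaller than $\Lambda_n$. It would also be interesting to treat distance ties, and to find out whether decision trees and random forests admit similar bounds.

## References

1. Aldaz J.M. Kissing numbers and the centered maximal operator. *Journal of Geometric Analysis*, 2021, vol. 31, pp. 10194–10214.
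2. Alon N., Yuster R. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 1995, vol. 72, pp. 322–331.
3. Biau G., Devroye L. *Lectures on the Nearest Neighbor Method*. Springer, 2015.
4. Chen L., Lukasik M., Jitkrittum W., You C., Kumar S. On bias-variance alignment in deep models. *International Conference on Learning Representations*, 2024.
5. Curth A. *Classical statistical (in-sample) intuitions don't generalize well: a note on bias-variance tradeoffs, overfitting and moving from fixed to random designs*. 2024. arXiv:2409.18842.
6. Derumigny A., Schmidt-Hieber J. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023, vol. 51, no. 4, pp. 1510–1533.
7. Geman S., Bienenstock E., Doursat R. Neural networks and the bias/variance dilemma. *Neural Computation*, 1992, vol. 4, no. 1, pp. 1–58.
8. Györfi L., Pestov V.G., Walk H., Weiss R. *On k-nearest-neighbor regression in metric spaces*. 2026. arXiv:2610.41896.
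9. Hastie T., Tibshirani R., Friedman J. *The Elements of Statistical Learning*. Springer, 2009.
10. Jiang Y., Nagarajan V., Baek C., Kolter J.Z. Assessing generalization of SGD via disagreement. *International Conference on Learning Representations*, 2022.
11. Li J., Madiman M. *A combinatorial approach to small ball inequalities for sums and differences*. 2016. arXiv:1601.03927.
12. Nakkiran P., Bansal Y. *Distributional generalization: a new kind of generalization*. 2020. arXiv:2009.08092.
13. Nedel'ko V.M. On the properties of bias-variance decomposition for kNN regression. *The Bulletin of Irkutsk State University. Series Mathematics*, 2023, vol. 43, pp. 110–121.
14. Rosset S., Tibshirani R.J. From fixed-X to random-X regression: bias-variance decompositions, covariance penalties, and prediction error estimation. *Journal of the American Statistical Association*, 2020, vol. 115, pp. 138–151.
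15. Stone C.J. Consistent nonparametric regression. *Annals of Statistics*, 1977, vol. 5, no. 4, pp. 595–620.
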